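# Tight Size Bounds for Linear Relaxations of the k Edge-Connected L-Hop-Constrained Network Design Problem on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ edge-connected $L$-hop-constrained network design problem asks for a cheapest subgraph in which each of $d$ given pairs of nodes is joined by $k$ edge-disjoint paths of at most $L$ edges. The formulations studied by Diarrassouba and Mahjoub either copy the graph for each demand or have exponentially many constraints. We show that one cannot essentially do better. Consider the complete graph on $n$ nodes, with $L\ge3$ fixed, $n$ large, $k\le n/(9L)$ and an arbitrary demand set. Take any linear relaxation whose constraints do not depend on the weights and whose bound is within a constant factor of the natural LP bound for all nonnegative weights. We prove that it has $M=\Omega(dn^2)$ inequalities, which matches the flow formulation, and $\Omega(dn^2/\log^4M)$ variables. Moreover, a relaxation of polynomial size that saves a polynomial factor in either count loses a polynomial factor in the bound. For $L=2$ the same lower bounds hold with $dn$ in place of $dn^2$.

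**Keywords.** Hop-constrained survivable network, aggregated formulation, extended formulation, path-cut inequalities, lower bounds.

## 1 Introduction

Consider an undirected graph $G=(V,E)$ on $n$ nodes, a set $D$ of $d$ pairs of nodes called *demands*, and integers $k\ge1$ and $L\ge2$. An edge set is a *solution* if, for every $\{s,t\}\in D$, it contains $k$ edge-disjoint $st$-paths with at most $L$ edges each. The *$k$ edge-connected $L$-hop-constrained network design problem* (kHNDP) is to find a solution of minimum weight.

The natural formulation of the problem for $L\in\{2,3\}$ uses cut inequalities and the path-cut inequalities of Dahl [6] (see Huygens et al. [12]). In [7], Diarrassouba et al. give four extended formulations with the same LP bound. Three of them are *separated*: each demand has its own layered copy of $G$. The fourth is *aggregated*: all demands share one layered graph, at the price of exponentially many constraints. In [8], Diarrassouba and Mahjoub investigate the associated polytopes and strengthen the formulations with several classes of valid inequalities (see also [9]). For general $L$, Botton et al. [2] use one layered flow per demand, following Gouveia [11].

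In this paper we ask how much smaller these formulations can be made. Without hop constraints, connectivity is transitive, so $n-1$ flows suffice for any demand set. One may hope for a similar saving here, or for a polynomial-size version of the aggregated formulation, perhaps with a somewhat weaker bound.

We rule this out on complete graphs, for fixed $L$ and $k\le n/(9L)$. For *every* demand set, the flow formulation has the optimal number of inequalities, up to a constant, among the weight-independent relaxations that keep a constant fraction of the natural bound. When all pairs are demands and $L\ge3$, this number is $\Theta(n^4)=\Theta(|E|^2)$. In that case, such a relaxation with $O(|E|)$ variables needs $2^{\Omega(\sqrt n)}$ inequalities.

We know of no earlier bound of this kind for the kHNDP beyond the dimension bound $\Omega(n^2)$. Lower bounds for extended formulations go back to Yannakakis [18], and Braun et al. [3] extend his framework to approximations. The closest result we know concerns spanning trees. Khoshkhah and Theis [13] show that rectangle covering cannot prove the $O(n^3)$ flow formulation optimal, and the recent preprint [19] proves it optimal up to a polylogarithmic factor. That result counts the inequalities of exact formulations. The preprint [20] bounds the size of approximate relaxations of Steiner problems on specially built graphs. Regarding variables, Conforti et al. [5] show that a polynomial-size formulation of the convex hull of two polytopes may need a number of extra variables linear in the dimension. For all-pairs demands and $L\ge3$, our bound is nearly quadratic in the dimension.

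Our proofs use the method of testing a nonnegative factorization of a pattern matrix against locally consistent distributions, after conditioning on a few heavy coordinates. This method is due to Chan et al. [4] and is developed in [10, 14, 15]. These general theorems lose in the exponent, whereas we need the exact order of magnitude. In our matrix each side also selects coordinates of the other: the solution selects nodes, and the path-cut selects a demand. To count variables we add a trace argument of the type used by Alon [1].

Section 2 describes the relaxations and states the results. Section 3 constructs the path-cuts and solutions, and Section 4 gives two lemmas. Sections 5 and 6 treat the numbers of inequalities and variables, respectively.

We end with some notation. We write $[m]=\{1,\dots,m\}$, $x^F$ for the incidence vector of $F\subseteq E$, and $x(F)=\sum_{e\in F}x(e)$. Unless otherwise stated, $\mathbb E$ and $\Pr$ refer to independent uniform choices from finite sets. The *density* of a subset is its uniform probability, and $\|X\|_\gamma=(\mathbb E|X|^\gamma)^{1/\gamma}$. Finally,
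$$q=1\ \text{ if } L=2,\qquad q=2\ \text{ if } L\ge3 .$$

## 2 Linear relaxations of the kHNDP

### 2.1 The natural relaxation

A *level function* for a demand $\{s,t\}$ is a surjection $\lambda:V\to\{0,\dots,L+1\}$ with $\lambda(s)=0$ and $\lambda(t)=L+1$. It defines the *$L$-$st$-path-cut*
$$C(\lambda)=\{uv\in E:\ |\lambda(u)-\lambda(v)|\ge2\}.$$
Every $st$-walk with at most $L$ edges meets $C(\lambda)$. Hence all solutions satisfy
$$x(C)\ge k\quad\text{for every $st$-cut or $L$-$st$-path-cut } C,\ \{s,t\}\in D,\tag{2.1}$$
$$0\le x(e)\le1\quad\text{for every } e\in E.\tag{2.2}$$
The *natural bound* $Z(c)$ is the minimum of $cx$ subject to (2.1) and (2.2).

**Definition 2.1** Let $\rho\ge1$. A *$\rho$-relaxation* is a system of $M$ linear inequalities and any number of linear equations in $N$ real variables $(x,y)$, with $x\in\mathbb R^E$, such that

1. for every solution $F$, some point $(x^F,y^F)$ satisfies the system;
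2. for every $c\in\mathbb R_+^E$, every point $(x,y)$ satisfying the system has $cx\ge Z(c)/\rho$.

The system may depend on $G$, $D$, $k$ and $L$ in any way, but not on $c$. Adding valid inequalities, such as those of [8], preserves both conditions. Also, every relaxation with integrality gap at most $\rho$ is a $\rho$-relaxation.

### 2.2 Separated and aggregated formulations

For $L\in\{2,3\}$, the LP relaxations of the separated and aggregated formulations are 1-relaxations [7]. We recall the flow construction for general $L$.

**Proposition 2.1** [2, 7] *For fixed $L$, there is a 1-relaxation with $O(n^2+dn^q)$ variables and constraints.*

**Proof.** For a demand $\{s,t\}$, take the nodes $(s,0)$, $(t,i)$ for $i\in[L]$, and $(v,i)$ for $v\ne s,t$ and $i\in[L-1]$. For $uv\in E$ with $u\ne t$, add an arc from $(u,i-1)$ to $(v,i)$ whenever both nodes exist. This gives $O(n^q)$ arcs. Besides (2.2), require a flow of value $k$ from $(s,0)$ to the copies of $t$, with total flow at most $x(e)$ on the copies of each edge $e$. Every solution gives such a flow. Conversely, a flow decomposes into $st$-walks with at most $L$ edges, which yields (2.1). □

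### 2.3 Lower bounds

In the rest of the paper we assume that
$$G\text{ is complete},\qquad 1\le k\le n/(9L),\qquad D\text{ is any set of } d\ge1\text{ demands}.\tag{2.3}$$
Hidden constants, and the meaning of "$n$ large", depend only on the parameters that are said to be fixed. In particular, they do not depend on $k$ or $D$.

**Theorem 2.1** *Fix $L\ge2$ and $\rho\ge1$. Under (2.3) and for $n$ large, the minimum number of inequalities of a $\rho$-relaxation is $\Theta(n^2+dn^q)$.*

**Theorem 2.2** *Fix $L\ge2$ and $\rho\ge1$. Under (2.3) and for $n$ large, every $\rho$-relaxation satisfies*
$$N=\Omega\!\left(\frac{dn^q}{(\log M)^{q+2}}\right).$$

**Theorem 2.3** *Fix $L\ge2$, $K\ge1$ and $\delta\in(0,1)$. There is $\delta'>0$ such that, under (2.3) and for $n$ large, every $n^{\delta'}$-relaxation with $M\le n^K$ satisfies $\min\{M,N\}\ge dn^{q-\delta}$.*

The aggregated formulation has $O(n^2)$ variables, or $O(n^2+dn)$ if each demand gets its own copy of its destination [8, Section 2.3]. Theorem 2.2 gives the following for all relaxations with so few variables.

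**Corollary 2.1** *Fix $L\ge3$ and $\rho\ge1$, assume (2.3) and let $n$ be large. A $\rho$-relaxation with $O(n^2)$ variables has $2^{\Omega(d^{1/4})}$ inequalities. One with $O(n^2+dn)$ variables has $2^{\Omega(\min\{d,n\}^{1/4})}$ inequalities.*

This covers both the rooted and the disjoint demands considered in [8].

## 3 A family of path-cuts and solutions

Let $\ell=\lceil8\rho\rceil$ and $m=\lfloor n/(6\ell L)\rfloor$, and assume $m\ge1$. We define an alphabet $\Sigma$, a set $\Lambda$ of $r$ *labels*, and a function $f(z,\alpha,\beta)$ of $z\in\{0,1\}^\Lambda$ and $\alpha,\beta\in\Sigma$. Each letter $\alpha$ has a *colour* $\chi(\alpha)\in\{0,1\}$.

If $L=2$, let $\Sigma=\Lambda=\{0,1\}$, $\chi(\alpha)=\alpha$ and
$$f=(1-z_\alpha)+z_\beta+\mathbf 1\{\chi(\alpha)\ne\chi(\beta)\}.\tag{3.1}$$
If $L\ge3$, let $\Sigma$ have $\ell$ letters of each colour and let $\Lambda=\{i^+,i^-:i\in\Sigma\}$. We write $z_i^+$ and $z_i^-$ for the bits of $z$, and let
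$$f=(1-z^+_\alpha)+(1-z^-_\beta)+\sum_{i,j:\ \chi(i)=\chi(j)}z_i^+z_j^-+\mathbf 1\{\chi(\alpha)\ne\chi(\beta)\}.\tag{3.2}$$
In both cases $2\le r\le4\ell$, $|\Sigma|\le2\ell$ and $1\le f\le3\ell^2$.

Choose at random two disjoint sets $S,T\subseteq V$ of size $\lfloor n/(4L)\rfloor\ge n/(8L)$. A demand has one end in each set with probability at least $1/(32L^2)$. So we may fix $S$ and $T$ such that the set $D'$ of these demands has size $d'\ge d/(32L^2)$. We write them as $st$, with $s\in S$ and $t\in T$.

A *row* is a pair $(st,\sigma)$ with $st\in D'$ and $\sigma\in\{0,1\}^{\Lambda\times[m]}$. A *column* is a pair $(p,w)$ with $p\in[m]^\Lambda$ and $w\in\Sigma^{S\cup T}$. We let $\sigma_p=(\sigma(i,p_i))_{i\in\Lambda}$.

**Proposition 3.1** *There are a vector $c^{st,\sigma}\in\{0,1\}^E$ for each row and a solution $F^{p,w}$ for each column such that $Z(c^{st,\sigma})\ge1$ and*
$$c^{st,\sigma}(F^{p,w})=f(\sigma_p,w_s,w_t).$$

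Each $c^{st,\sigma}$ will be the incidence vector of an $L$-$st$-path-cut from which $k-1$ edges are removed. Thus $Z(c^{st,\sigma})\ge1$ follows from (2.1) and (2.2). Each $F^{p,w}$ will contain the required paths for all pairs of nodes, so it is a solution whatever $D$ is.

### 3.1 Proof of Proposition 3.1 for $L=2$

In $V'=V\setminus(S\cup T)$, choose distinct nodes $g_1,\dots,g_{k-1},g_S,g_T$ and $v(i,u)$, $(i,u)\in\Lambda\times[m]$. The set $F^{p,w}$ consists of

- all edges inside $V'$;
- all edges from $S$ to $\{g_1,\dots,g_{k-1},g_S\}$ and from $T$ to $\{g_1,\dots,g_{k-1},g_T\}$;
- the edge from each $u\in S\cup T$ to $v(w_u,p_{w_u})$;
- the edges $s't'$ with $s'\in S$, $t'\in T$ and $w_{s'}\ne w_{t'}$.

Every node has at least $k$ neighbours in the clique $V'$, and hence $k$ edge-disjoint paths of length at most 2 to every other node of $V'$. Two nodes of $S$, or two nodes of $T$, have $k$ common neighbours. Finally, $s'\in S$ and $t'\in T$ have the common neighbours $g_1,\dots,g_{k-1}$, and they are adjacent or have one more common neighbour. So $F^{p,w}$ is a solution.

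For a row $(st,\sigma)$, put $s$ at level 0 and $t$ at level 3. Level 1 consists of $T\setminus\{t\}$, the nodes $g_1,\dots,g_{k-1},g_S$, and the nodes $v(i,u)$ with $\sigma(i,u)=1$. All other nodes are at level 2. Remove $g_1t,\dots,g_{k-1}t$ from this path-cut.

Only three edges of $F^{p,w}$ can lie in the remaining set. With $z=\sigma_p$, the edge from $s$ to $v(w_s,p_{w_s})$ does so exactly when $z_{w_s}=0$. The edge from $t$ to $v(w_t,p_{w_t})$ does so exactly when $z_{w_t}=1$. The edge $st$ counts exactly when $w_s\ne w_t$. This gives (3.1). □

### 3.2 Proof of Proposition 3.1 for $L\ge3$

A *chain* is a path on $L-2$ nodes, with a first and a last node (these coincide if $L=3$). Outside $S\cup T$ we choose, disjointly,

- $k+2$ paths $(g_i^1,\dots,g_i^L)$, $i\in[k+2]$, called *rails*;
- a chain $P_s$ for each $s\in S$ and a node $v_t$ for each $t\in T$;
- a chain $P(i,u)$ and a node $v(i,u)$ for each $(i,u)\in\Sigma\times[m]$.

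Counting $S\cup T$ with the second group, each group needs at most $n/3$ nodes.

Every node $v$ gets an *anchor* $\kappa(v)$. It is 1 on $S$ and $L$ on $T$. It is $j+1$ on the $j$-th node of a chain, and $L-1$ on the nodes $v_t$ and $v(i,u)$. It is $\min\{\max\{j,2\},L-1\}$ on $g_i^j$, and 2 on all remaining nodes. Thus $2\le\kappa\le L-1$ outside $S\cup T$.

Let $F_0$ consist of

- the edges of the rails and chains;
- the edge from $v$ to $g_i^{\kappa(v)}$, for every node $v$ and every rail $i$ not containing $v$;
- the *shortcuts* $g_i^1g_i^L$, $i\in[k-1]$;
- the edge from each $s\in S$ to the first node of $P_s$, and the edges $tv_t$, $t\in T$.

For a column $(p,w)$, write $P[i]=P(i,p_{i^+})$ and $v[i]=v(i,p_{i^-})$. We obtain $F^{p,w}$ from $F_0$ by joining

(a) each $s'\in S$ to the first node of $P[w_{s'}]$;

(b) each $t'\in T$ to $v[w_{t'}]$;

(c) the last node of $P[i]$ to $v[j]$, whenever $\chi(i)=\chi(j)$;

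(d) the last node of $P_{s'}$ to $v_{t'}$, whenever $s'\in S$, $t'\in T$ and $\chi(w_{s'})\ne\chi(w_{t'})$.

Consider two nodes $u,v$ with $\kappa(u)\le\kappa(v)$. If $(u,v)\notin S\times T$, then $\kappa(v)-\kappa(u)\le L-2$. At least $k$ rails avoid $u$ and $v$, and they give $k$ internally disjoint paths $(u,g_i^{\kappa(u)},\dots,g_i^{\kappa(v)},v)$ of length at most $L$. If $(u,v)\in S\times T$, the shortcuts give $k-1$ paths of length 3. A further path of length $L$ goes through $P[w_u]$ and $v[w_v]$ if $w_u$ and $w_v$ have the same colour, and through an edge of type (d) otherwise. So $F^{p,w}$ is a solution.

Now consider a row $(st,\sigma)$. The *active chains* are $P_s$ and those $P(i,u)$ with $\sigma(i^+,u)=1$. The *active nodes* are $v_t$ and those $v(i,u)$ with $\sigma(i^-,u)=1$. Let $\lambda(g_i^j)=j$. Let $\lambda=\kappa-1$ on $s$ and on the active chains, $\lambda=\kappa+1$ on $t$ and on the active nodes, and $\lambda=\kappa$ elsewhere. This is a level function with $|\lambda-\kappa|\le1$. The only edges of $F_0$ in $C(\lambda)$ are the $k-1$ shortcuts, and we remove them to obtain $c^{st,\sigma}$.

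First nodes of chains have level 1 or 2, and $S\setminus\{s\}$ has level 1. So an edge of type (a) is in $C(\lambda)$ exactly when $s'=s$ and $P[w_s]$ is not active. Likewise, an edge of type (b) is in $C(\lambda)$ exactly when $t'=t$ and $v[w_t]$ is not active. An edge of type (c) or (d) joins level $L-2$ or $L-1$ to level $L-1$ or $L$. It is in $C(\lambda)$ exactly when both its chain and its other end are active, which for type (d) means $s't'=st$. The four types give the four terms of (3.2). □

### 3.3 Factorization

Let $\tilde f=(f-1/\rho)/(3\ell^2)$, so that $0\le\tilde f\le1$. The next lemma is the standard argument of [3, 18].

**Lemma 3.1** *Given a $\rho$-relaxation, there are functions $A_j$ of the rows and $B_j$ of the columns, with values in $[0,1]$, such that*
$$\tilde f(\sigma_p,w_s,w_t)=\sum_{j=0}^MA_j(st,\sigma)B_j(p,w),\tag{3.3}$$
*and the $B_j$ span a space of dimension at most $\min\{M,N\}+1$.*

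**Proof.** Fix a point of the system above each $F^{p,w}$. Let $B_j(p,w)$ be the slack of the $j$-th inequality at this point, and let $B_0=1$. These are $M+1$ affine functions of a point of $\mathbb R^N$, which gives the dimension bound. The inequality $c^{st,\sigma}x\ge1/\rho$ is valid for the system, so Farkas' lemma gives (3.3) with $A_j\ge0$. If $B_j=0$, set $A_j=0$. Otherwise rescale the pair so that $\max B_j=1$. Then $A_j\le1$, since $\tilde f\le1$. □

## 4 A test function and a concentration lemma

For $J\subseteq\Lambda$, let $z_J=(z_i)_{i\in J}$.

**Lemma 4.1** *Let $\tau\ge2$ be an integer and $\varepsilon=\ell^{-3\tau-7}$. There is a function $\varphi(z,\alpha,\beta)$ with $|\varphi|\le1$ such that*

*i) $\mathbb E[\varphi\mid z_J,\alpha]\ge0$ and $\mathbb E[\varphi\mid z_J,\beta]\ge0$ whenever $|J|\le\tau$;*

*ii) $\mathbb E[\varphi\mid z_J,\alpha,\beta]\ge0$ whenever $|J|<q$;*

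*iii) $\mathbb E[\varphi\tilde f]\le-\varepsilon$.*

**Proof.** We first define a distribution $\nu$ of $(z,\alpha,\beta)$. Draw $(\alpha,\beta)$ uniformly among the pairs of different colours. If $L=2$, set $z_\alpha=1$ and $z_\beta=0$. If $L\ge3$, the bits equal to 1 are

- $z_\alpha^+$ and $z_\beta^-$, with probability $\ell/(\ell+2)$;
- the $z_j^-$ with $\chi(j)=\chi(\alpha)$, with probability $1/(\ell+2)$;
- the $z_i^+$ with $\chi(i)=\chi(\beta)$, with probability $1/(\ell+2)$.

Given $\alpha$, each bit $z_j^-$ equals 1 with probability $1/(\ell+2)$, whatever the colour of $j$. So $z_j^-$ is independent of $\alpha$, and hence of $\chi(\beta)$. Symmetrically, $z_i^+$ is independent of $\beta$, and hence of $\chi(\alpha)$.

Let $\mathcal K$ be the family of the following sets $I$ of coordinates, each with a distribution $\nu_I$.

1. $I$ has at most $\tau$ bits and at most one of $\alpha,\beta$. Then $\nu_I$ is the marginal of $\nu$.
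2. $I=\{\alpha,\beta\}$. Then $\nu_I$ is uniform on the pairs of *equal* colour.
3. $L\ge3$ and $I=\{\alpha,\beta,z_j^-\}$. We draw $(\beta,z_j^-)$ from $\nu$, and then $\alpha$ uniformly among the letters of colour $\chi(\beta)$. The sets $\{\alpha,\beta,z_i^+\}$ are treated symmetrically.

The family $\mathcal K$ is closed under taking subsets, and $\nu_{I'}$ is the marginal of $\nu_I$ for $I'\subseteq I$. The only case that is not immediate, up to symmetry, is the pair $(\alpha,z_j^-)$ in 3. There $\alpha$ is uniform and independent of $z_j^-$, since $\chi(\beta)$ is. This agrees with $\nu$.

Let $\varphi_I$ be the density function of $\nu_I$ with respect to the uniform distribution, and set
$$\varphi^*=\sum_{I\in\mathcal K}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\varphi_{I'} .$$
By consistency, the inner sum averages to zero over any one coordinate of $I$. Möbius inversion then gives $\mathbb E[\varphi^*\mid I]=\varphi_I\ge0$ for all $I\in\mathcal K$. In particular $\mathbb E\varphi^*=1$. Since $|\mathcal K|\le4(r+1)^\tau$ and $\ell\ge8$,
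$$|\varphi^*|\le4(r+1)^\tau\cdot2^{\tau+2}\cdot2^\tau|\Sigma|^2\le64\ell^2(20\ell)^\tau\le\ell^{3\tau+4}.$$

We now compute $\mathbb E[\varphi^*f]$. The last term of $f$ contributes 0, by case 2. The other terms are sums of functions of sets from case 1; for instance, $z_\alpha^+=\sum_i\mathbf 1\{\alpha=i\}z_i^+$. So they contribute their expectations under $\nu$. These are 0 if $L=2$, and $2/(\ell+2)$, $2/(\ell+2)$ and 0 if $L\ge3$. Hence $\mathbb E[\varphi^*f]\le1/(2\rho)$, and
$$\mathbb E[\varphi^*\tilde f]\le-1/(6\rho\ell^2)\le-\ell^{-3}.$$
Take $\varphi=\ell^{-3\tau-4}\varphi^*$. □

**Lemma 4.2** *Let $(\xi_v)$ be finitely many independent random variables. Let $X=\sum_i\mu_iX_i$, where $\mu_i\ge0$, $|X_i|\le1$, and $X_i$ depends on at most $r_0$ of the $\xi_v$. Let $\mu=\sum_i\mu_i$ and $h,\eta>0$. There is a set $H$ of at most $h$ indices such that*
$$\Pr\big[X<\mathbb E[X\mid\xi_H]-\eta\mu\big]\le\exp\!\big(-\eta^2h/(2r_0^2)\big).$$

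**Proof.** We may assume $\mu>0$. Let $\mu(v)$ be the total weight of the terms depending on $\xi_v$, so that $\sum_v\mu(v)\le r_0\mu$. The set $H=\{v:\mu(v)>r_0\mu/h\}$ has at most $h$ elements.

McDiarmid's inequality [16] states that if changing $\xi_v$ changes a function by at most $c_v$, then the function falls more than $u$ below its mean with probability at most $\exp(-2u^2/\sum_vc_v^2)$. Apply it with $\xi_H$ fixed and $c_v=2\mu(v)$, noting that $\sum_{v\notin H}c_v^2\le4r_0^2\mu^2/h$. □

For $H\subseteq\Lambda\times[m]$, let $J_H(p)=\{i\in\Lambda:(i,p_i)\in H\}$. A union bound over the subsets of $H$ of size $j$ gives
$$\Pr_p\big[|J_H(p)|\ge j\big]\le(|H|/m)^j.\tag{4.1}$$

## 5 The number of inequalities

In this section $L$ and $\rho$ are fixed. We apply Lemma 4.1 with $\tau=r$, so that i) holds for $J=\Lambda$, and we let $\eta=\varepsilon/2$. We show that no single term of (3.3) can contribute much to iii).

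**Lemma 5.1** *There is $C_0=C_0(L,\rho)$ such that, for all functions $A$ and $B$ with values in $[0,1]$,*
$$\mathbb E\big[A(st,\sigma)B(p,w)\big(\varphi(\sigma_p,w_s,w_t)+\eta\big)\big]\ge-\frac{C_0}{d'm^q}.\tag{5.1}$$

**Proof.** Define the following functions of $(\sigma,w)$:
$$a=\sum_{st\in D'}A(st,\sigma),\qquad b=m^q\,\mathbb E_pB(p,w),$$
$$Y_{\alpha\beta}=m^q\,\mathbb E_p\big[B(p,w)\varphi(\sigma_p,\alpha,\beta)\big],\qquad Y'_z=\sum_{st\in D'}A(st,\sigma)\varphi(z,w_s,w_t).$$
Note that $a$ depends only on $\sigma$, and $b$ only on $w$. The left-hand side of (5.1) equals $\mathbb E[X+\eta ab]/(d'm^q)$, where
$$X=\sum_{st\in D'}A(st,\sigma)Y_{w_sw_t}=m^q\,\mathbb E_p\big[B(p,w)Y'_{\sigma_p}\big].$$

Let $\mathcal E$ be the event that $Y_{\alpha\beta}<-\eta b$ for some $\alpha,\beta$, and $\mathcal E'$ the event that $Y'_z<-\eta a$ for some $z$. By the two expressions for $X$, we have $X+\eta ab\ge0$ unless both events occur. In all cases $X\ge-ab\ge-(a^2+b^2)/2$. Therefore
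$$\mathbb E[X+\eta ab]\ge-\tfrac12\mathbb E\big[b^2\Pr[\mathcal E\mid w]\big]-\tfrac12\mathbb E\big[a^2\Pr[\mathcal E'\mid\sigma]\big].\tag{5.2}$$

Fix $w$ with $b>0$, and fix $\alpha,\beta$. Apply Lemma 4.2 to $Y_{\alpha\beta}$ as a function of $\sigma$, with $r_0=r$, total weight $b$, $h=(\eta b/2)^{1/q}$, and $\eta/2$ in place of $\eta$. By ii), the terms with $|J_H(p)|<q$ have nonnegative expectation given $\sigma_H$. By (4.1), the other terms have total weight at most $h^q=\eta b/2$. A union bound over $\alpha,\beta$ gives
$$\Pr[\mathcal E\mid w]\le|\Sigma|^2\exp\!\big(-\eta^2(\eta b/2)^{1/q}/(8r^2)\big).$$

Now fix $\sigma$ with $a>0$, and fix $z$. Apply Lemma 4.2 in the same way to $Y'_z$ as a function of $w$, with $r_0=2$, total weight $a$ and $h=(\eta a/2)^{1/2}$. By i), a demand with at most one end in $H$ gives a term of nonnegative expectation given $w_H$. There are at most $h^2=\eta a/2$ other demands, each of weight at most 1. Hence
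$$\Pr[\mathcal E'\mid\sigma]\le2^r\exp\!\big(-\eta^2(\eta a/2)^{1/2}/32\big).$$

Thus $b^2\Pr[\mathcal E\mid w]$ and $a^2\Pr[\mathcal E'\mid\sigma]$ are bounded by a constant depending only on $L$ and $\rho$, whatever the values of $a$ and $b$. The lemma follows from (5.2). □

**Proof of Theorem 2.1.** The upper bound is Proposition 2.1. For the lower bound, sum (5.1) over the terms of (3.3). As $(\sigma_p,w_s,w_t)$ is uniformly distributed,
$$-\frac{(M+1)C_0}{d'm^q}\le\mathbb E[\tilde f(\varphi+\eta)]\le-\varepsilon+\eta=-\eta .$$
So $M+1=\Omega(dn^q)$.

It remains to see that $M\ge|E|$. Each inequality $x(e)\ge0$ is valid for a $\rho$-relaxation. Hence, as a function on the solutions, $x(e)$ lies in the span of 1 and the $M$ slacks. Since $n\ge k+2$, the sets $E$ and $E\setminus\{e\}$, $e\in E$, are solutions. So the functions 1 and $x(e)$, $e\in E$, are linearly independent, and $M\ge|E|$. □

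## 6 The number of variables

Consider a $\rho$-relaxation, where $\rho$ is no longer fixed. Take $\varphi$ and $\varepsilon$ from Lemma 4.1 for some $\tau\ge2$, and let
$$R=M+1,\qquad\eta=\varepsilon/12,\qquad\gamma=\ln(R/\eta)>2,\qquad h=2r^2\gamma/\eta^2 .$$
Theorems 2.2 and 2.3 will both follow from the next proposition, whose hypothesis we assume in Sections 6.1 and 6.2.

**Proposition 6.1** *If $\tau\ge r$ or $(h/m)^{\tau+1}\le\eta/R$, then*
$$\min\{M,N\}+1\ \ge\ \frac{\eta^2}{18|\Sigma|^4\gamma^2}\ d'\Big(\frac mh\Big)^q .$$

The idea is that, for each demand, many slacks must depend jointly on the letters at its two ends. On the other hand, one slack can do so only for few demands.

### 6.1 Slacks that depend on both ends of a demand

A function on $\Sigma\times\Sigma$ is *centred* if its average over either argument is zero for each value of the other. Let $b_j=\mathbb EB_j$.

**Lemma 6.1** *Let $st\in D'$, and let $\Omega\subseteq[m]^\Lambda$ have density at least $1/2$. There are an index $j$ with $b_j\ge\eta/R$, a set $\Omega'\subseteq\Omega$ of density at most $(h/m)^q$, and a function $\psi(p,\alpha,\beta)$ such that*

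*i) $|\psi|\le1$, $\psi(p,\cdot,\cdot)$ is centred for every $p$, and it is zero for $p\notin\Omega'$;*

*ii) $\mathbb E[B_j(p,w)\psi(p,w_s,w_t)]\ge\eta b_j/|\Sigma|^2$.*

**Proof.** Let $U_{jp}(\alpha,\beta)=\mathbb E_w[B_j(p,w)\mid w_s=\alpha,\,w_t=\beta]$, and
$$\Psi_j(\sigma)=\mathbb E_p\Big[\mathbf 1\{p\in\Omega\}\ \mathbb E_{\alpha,\beta}\big[U_{jp}(\alpha,\beta)\varphi(\sigma_p,\alpha,\beta)\big]\Big].$$
Then $|\Psi_j|\le b_j\le1$. For each $p$, the triple $(\sigma_p,w_s,w_t)$ is uniform. So (3.3) and Lemma 4.1 iii) give
$$\sum_j\mathbb E_\sigma\big[A_j(st,\sigma)\Psi_j(\sigma)\big]\le-\varepsilon/2=-6\eta.\tag{6.1}$$

Apply Lemma 4.2 to $\Psi_j$, with $r_0=r$ and weights $\mu_p=m^{-r}\,\mathbb E_{\alpha,\beta}U_{jp}$, whose sum is $b_j$. We get a set $H_j$ of size at most $h$ such that
$$\Psi_j\ge\mathbb E[\Psi_j\mid\sigma_{H_j}]-\eta b_j\quad\text{except with probability at most }\eta/R.\tag{6.2}$$
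Let $\Omega_j=\{p\in\Omega:|J_{H_j}(p)|\ge q\}$. By (4.1), its density is at most $(h/m)^q$. For a function $U$ on $\Sigma\times\Sigma$, let $U^\circ=U-\mathbb E_\alpha U-\mathbb E_\beta U+\mathbb EU$ be its centred part. Set
$$\Delta_j=\mathbb E_p\big[\mathbf 1\{p\in\Omega_j\}\,\|U_{jp}^\circ\|_\infty\big].$$
We claim that
$$\mathbb E[\Psi_j\mid\sigma_{H_j}]\ge-2\Delta_j-\eta/R.\tag{6.3}$$

Fix $\sigma_{H_j}$ and $p\in\Omega$, and write $U=U_{jp}$ and $J=J_{H_j}(p)$. The term of $p$ has conditional expectation $\mathbb E[U\varphi']$, where $\varphi'(\alpha,\beta)=\mathbb E[\varphi\mid z_J,\alpha,\beta]$ is evaluated at the fixed bits. There are three cases.

- If $|J|<q$, then $\varphi'\ge0$ by Lemma 4.1 ii), so $\mathbb E[U\varphi']\ge0$.
- Suppose $q\le|J|\le\tau$. The function $U-U^\circ+\|U^\circ\|_\infty$ is nonnegative and has the form $u_1(\alpha)+u_2(\beta)$. After moving a constant so that $\min u_1=0$, both summands are nonnegative. By Lemma 4.1 i), $\mathbb E[(u_1+u_2)\varphi']\ge0$. Hence $\mathbb E[U\varphi']\ge-2\|U^\circ\|_\infty$.
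- If $|J|>\tau$, we use $\mathbb E[U\varphi']\ge-1$. By (4.1) and the hypothesis of Proposition 6.1, these $p$ have density at most $\eta/R$.

This proves (6.3).

Suppose now that $\Delta_j\le\eta b_j$ for all $j$ with $b_j\ge\eta/R$. Let $a_j=\mathbb E_\sigma A_j(st,\sigma)$. For these $j$, (6.2) and (6.3) give
$$\mathbb E_\sigma[A_j\Psi_j]\ge-3\eta a_jb_j-2\eta/R .$$
The same bound holds for the other $j$, since $|\Psi_j|\le b_j<\eta/R$. As $\sum_ja_jb_j=\mathbb E\tilde f\le1$, the sum in (6.1) is at least $-5\eta$, a contradiction.

So some $j$ has $b_j\ge\eta/R$ and $\Delta_j>\eta b_j$. Take $\Omega'=\Omega_j$. Let $\psi(p,\cdot,\cdot)=U_{jp}^\circ/\|U_{jp}^\circ\|_\infty$ if $p\in\Omega_j$ and $U_{jp}^\circ\ne0$, and let it be zero otherwise. Then i) holds, and ii) follows from
$$\mathbb E[UU^\circ]=\mathbb E[(U^\circ)^2]\ge\|U^\circ\|_\infty^2/|\Sigma|^2 .\qquad\square$$

### 6.2 Proof of Proposition 6.1

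For each $st\in D'$, start with $\Omega=[m]^\Lambda$. While $\Omega$ has density at least $1/2$, apply Lemma 6.1 and remove from $\Omega$ the set $\Omega'$, which is nonempty by ii). This takes at least $(m/h)^q/2$ steps.

Over all demands we obtain $W\ge d'(m/h)^q/2$ pairs $(j(i),\psi_i)$, $i\in[W]$. We regard $\psi_i$ as the function $\psi_i(p,w_s,w_t)$ of the columns, where $st$ is its demand. Functions belonging to the same demand are supported on disjoint sets of vectors $p$. Consider the $W\times W$ matrix
$$\Gamma_{ii'}=\mathbb E[B_{j(i)}\psi_{i'}]/b_{j(i)} .$$
By Lemma 3.1, its rank is at most $\min\{M,N\}+1$. Its diagonal entries are at least $\eta/|\Sigma|^2$. We show that each of its rows has Euclidean norm at most $3\gamma$.

Let $\theta\in\mathbb R^W$ be a unit vector and $X=\sum_i\theta_i\psi_i$. Fix $p$. At most one function per demand is nonzero at $p$, so
$$X=\sum_{s\in S}\sum_{t\in T}X_{st}(w_s,w_t),$$
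where each $X_{st}$ is centred and $\sum_{s,t}\|X_{st}\|_\infty^2\le1$.

We use Rio's inequality [17]: for $\gamma>2$, martingale differences $Y_1,Y_2,\dots$ satisfy $\|\sum_iY_i\|_\gamma^2\le(\gamma-1)\sum_i\|Y_i\|_\gamma^2$. The sums $\sum_tX_{st}$, $s\in S$, are martingale differences if all $w_t$, $t\in T$, are revealed first. For a given $s$, so are the $X_{st}$, $t\in T$, if $w_s$ is revealed first. Two applications give $\|X\|_\gamma\le\gamma$ for each fixed $p$, and hence also for random $p$.

For $j=j(i)$ we have $0\le B_j\le1$ and $b_j\ge\exp(-\gamma)$. Hölder's inequality yields
$$\mathbb E[B_jX]\le b_j^{1-1/\gamma}\|X\|_\gamma\le3\gamma b_j .$$
Since $\theta$ is arbitrary, row $i$ has norm at most $3\gamma$.

The trace of a square matrix is at most the sum of its singular values. By the Cauchy–Schwarz inequality,
$$\operatorname{rank}\Gamma\ \ge\ \frac{(\operatorname{tr}\Gamma)^2}{\sum_{i,i'}\Gamma_{ii'}^2}\ \ge\ \frac{W\eta^2}{9|\Sigma|^4\gamma^2},$$
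and the proposition follows. □

### 6.3 Proof of Theorem 2.2

Take $\tau=r$. Then $r$, $|\Sigma|$ and $\eta$ are constants, $m=\Omega(n)$ and $d'=\Omega(d)$. Since $M\ge|E|\ge2$, both $\gamma$ and $h$ are $O(\log M)$. Proposition 6.1 gives the result. □

### 6.4 Proof of Theorem 2.3

Take $\tau=\lceil2K\rceil+2$, $\delta'=\delta/(36\tau+104)$ and $\rho=n^{\delta'}$. Then $\ell=\Theta(n^{\delta'})$ and $m=\Omega(n/\ell)$. As $M\le n^K$, we have $\gamma=O(\log n)$ and $h=O(\ell^{6\tau+16}\log n)$. For $n$ large it follows that $m\ge1$, $\eta\ge1/n$ and $h/m\le n^{-1/2}$. Hence
$$R(h/m)^{\tau+1}\le2n^Kn^{-K-3/2}\le\eta .$$
So Proposition 6.1 applies, and
$$\min\{M,N\}+1=\Omega\!\left(\frac{dn^q}{\ell^{18\tau+52}\log^4n}\right)=\Omega\!\left(\frac{dn^{q-\delta/2}}{\log^4n}\right).$$
For $n$ large, this exceeds $dn^{q-\delta}+1$. □

## 7 Concluding remarks

On complete graphs, with $L$ fixed and $k\le n/(9L)$, the separated flow formulation has the optimal number of inequalities up to a constant factor, for every demand set. This remains true when a constant loss in the bound is accepted. The paths used in our proofs are internally node-disjoint, so the lower bounds also hold for systems that are valid only for the node-disjoint version of the problem. They do not apply to constraints generated for one given weight vector, as in a cutting plane algorithm.

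The logarithm in Theorem 2.2 cannot be dropped altogether. For $L=2$ and each demand $\{s,t\}$, split $V\setminus\{s,t\}$ into $O(n/\log n)$ blocks $Q$ of at most $\lceil\log_2n\rceil$ nodes. Besides (2.2), impose $x(st)+\sum_Qy_{st,Q}\ge k$ and
$$y_{st,Q}\le\sum_{v\in Q'}x(sv)+\sum_{v\in Q\setminus Q'}x(vt)\quad\text{for all }Q'\subseteq Q .$$
These constraints express $x(st)+\sum_v\min\{x(sv),x(vt)\}\ge k$. They form a 1-relaxation of polynomial size with $O(n^2+dn/\log n)$ variables.

The exact power of the logarithm remains open. So does the question of whether the factor $L$ in the size $O(Ldn^2)$ of the layered formulation is needed when $L$ grows with $n$.
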